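# From Convex Bounds to Exact Laws: Rotational Schedules on the Whole Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a bound proved under convexity rank schedules correctly in nonconvex training? Graldi, Orvieto and Koloskova (2026) bound the last iterate of rotational schedules on a geodesically convex cap, and find that the bound predicts pretraining results. We identify a nonconvex scale-invariant model, posed on the whole sphere from a random start, in which their schedule functional is the asymptotically *exact* worst-case error. The model contains all Rayleigh quotients of a weight matrix with $d$ rows, and $\log d$ takes the place of the squared initial distance. Our lower bound holds for every schedule. It shows that the minimax last-iterate error is $(1+o(1))\,G\sqrt{\log d/T}$ and that linear decay of the rotation is the only optimal profile. We then solve the learning-rate problem with the exact norm dynamics. Among linear, cosine and warmup-stable-decay (WSD) schedules, each fully tuned, linear is best under Hyperball, cosine is best under weight decay, and WSD is best without norm control. The observed WSD–cosine reversal is therefore a theorem in this model. Without norm control, every nonincreasing learning rate loses a factor of order $\sqrt{\log d}$, and every optimal one rises by a factor of at least $d^{1/6-o(1)}$.

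## 1 Introduction

A scale-invariant loss sees only the direction of its parameters, so a learning rate acts through the rotation it produces. Hyperball (Wen et al., 2026) sets this rotation directly, and Hägele et al. (2026, Sec. 4.1.5) leave open how it should be scheduled.

Graldi et al. (2026) study rotational coefficients $s_t=M\omega_t$, where $\sum_t\omega_t=1$. They bound the expected last-iterate error by

$$
\frac{D^2}{2M}+\frac{(1+\theta_{\rm cap})G^2}{2}\,M\,C_T(\omega),
\qquad
C_T(\omega)=\omega_T+\sum_{t<T}\frac{\omega_t^2}{\sum_{k>t}\omega_k}.
\tag{1.1}
$$

Here $D$ is the initial distance to a minimizer and $G^2$ bounds the second moment of the oracle. The loss is geodesically convex on a cap of radius $\theta_{\rm cap}$, which the iterates are assumed never to leave. In their experiments, cosine beats WSD under Hyperball and loses to it when norms grow freely. Evaluating (1.1) on modeled rotations reproduces this reversal.

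Two gaps separate the theory from these observations. First, the losses are nonconvex, and a random start is nearly orthogonal to any fixed target. Why the bound still works is left open. Second, a comparison of upper bounds does not show that one schedule beats another. We therefore ask:

> *Is there a nonconvex problem on the whole sphere whose true worst-case error is governed by $C_T$, and which schedules are optimal for it?*

We answer this for losses that are convex functions of the squared row norms of a normalized matrix, in a basis unknown to the optimizer. The mechanism is specific to the sphere. Noise sent into one row dilutes every other row through the normalization. The gradient restores a good row at a rate proportional to its advantage over the current loss. Balancing these two effects gives the terms of $C_T$.

**Our Contributions.**

- **An exact last-iterate law.** We prove an upper bound of the form (1.1) without a cap or a containment assumption, and a lower bound for arbitrary schedules. For standard schedule shapes they agree asymptotically, including the constant (Sec. 2).
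- **The optimal rotational schedule.** We determine the minimax error over all schedules and prove that its optimal profile is unique (Sec. 3).
- **Three norm controls, three winners.** We compute the tuned error of learning-rate shapes under Hyperball, weight decay and free norm growth (Sec. 4.1).
- **Rising learning rates are necessary** for optimality without norm control (Sec. 4.2).

App. A discusses related work, and Apps. B–E contain the full proofs.

## 2 From a Convex Cap to the Whole Sphere

### 2.1 Losses and Noise

Write a parameter as $x=(x^1,\dots,x^d)$, with blocks $x^i\in\mathbb R^n$ and $n\ge2$. Its *energy profile* is the probability vector $p(x)$ with entries $\|x^i\|^2/\|x\|^2$.

**Definition 2.1 (Loss class).** The class $\mathcal L_K$ consists of the losses $L(x)=f(p(x))$, where $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, $\|\nabla f\|_\infty\le K$ on the simplex, and $\|\nabla f(p)-\nabla f(q)\|_\infty\le K\|p-q\|_1$ on $\mathbb R^d$.

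The main example is the Rayleigh quotient

$$
L(X)=\operatorname{tr}(X^\top AX)/\|X\|_F^2,\qquad X\in\mathbb R^{d\times n},\quad A=A^\top,\quad \|A\|_{\rm op}\le K.
$$

Its blocks are the rows of $X$ in the eigenbasis of $A$, and $f$ is linear. Every intermediate eigenvalue gives saddle points. Nonlinear $f$ covers smooth convex problems on the simplex in the squared parametrization.

Given positive deterministic $s=(s_1,\dots,s_T)$, we use the iteration of Graldi et al.:

$$
\hat x_{t+1}=\frac{\hat x_t-s_t\tilde g_t}{\sqrt{1+s_t^2\|\tilde g_t\|^2}}.
\tag{2.1}
$$

It does not use the block decomposition. We normalize $G=1$; the general case follows by replacing $(L,s)$ with $(L/G,Gs)$. Let $\mathbb E_t$ denote expectation given the history before draw $t$.

**Assumption 2.2 (Initialization and oracle).** The point $\hat x_1$ is uniform on the sphere, and the following hold.

1. The vector $\tilde g_t$ is tangent, $\mathbb E_t\tilde g_t=\nabla_{\mathbb S}L(\hat x_t)$, and $\mathbb E\|\tilde g_t\|^2\le1$.
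2. The noise $\xi_t=\tilde g_t-\nabla_{\mathbb S}L(\hat x_t)$ is *non-absorbing*. That is, almost surely its conditional law satisfies
$$
\mathbb E_t\log\|\hat x_t^i+c\,\xi_t^i\|\ge\log\|\hat x_t^i\|\qquad\text{for all } i \text{ and all } c\in\mathbb R.
\tag{2.2}
$$

Part 1 is the oracle model behind (1.1). Some further condition is needed on the whole sphere, since unrestricted noise can place the iterate exactly on a suboptimal critical point (App. B.3). Condition (2.2) allows arbitrary dependence on the past and arbitrary correlations between blocks.

**Lemma 2.3 (Non-absorbing noise).** *Condition (2.2) holds if, conditionally on the past, each $\xi_t^i$ is of one of these types:*

- *(a) it is orthogonal to $\hat x_t^i$;*
- *(b) it is a rotation-invariant vector whose component along $\hat x_t^i$ has been multiplied by a fixed $\rho\in[0,1]$;*
- *(c) it is a centered Gaussian whose covariance satisfies $\operatorname{tr}\Sigma\ge2\|\Sigma\|_{\rm op}$.*

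Type (b) includes all isotropic tangent noise.

Let $\mathcal E(s)$ be the supremum of $\mathbb E[L(\hat x_T)-\min L]$ over $L\in\mathcal L_K$ and oracles satisfying Assumption 2.2. All our lower bounds use Rayleigh quotients and oracles with $\|\tilde g_t\|=1$. Every result below therefore also holds when the supremum is restricted in either of these ways.

### 2.2 A Last-Iterate Law for Rotational Schedules

Put

$$
M=\sum_ts_t,\qquad V=M\,C_T(\omega)=s_T+\sum_{t<T}\frac{s_t^2}{\sum_{k>t}s_k}.
$$

**Theorem 2.4 (Upper bound).** *If $\alpha:=1-32K\max_ts_t>0$, then*

$$
\mathcal E(s)\le\frac{e^{40KV/\alpha}}{4\alpha}\left(\frac{1+\log d}{M}+V\right).
$$

*Proof sketch.* By (2.2), relative entropy between energy profiles satisfies a one-step progress inequality. We apply it to an entropic Moreau envelope of $f$ whose parameter is the remaining coefficient sum. See App. B. ∎

For the lower bound, fix $\sigma\in(0,1]$ and set

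$$
\bar s_t=\min\{s_t,\sigma\},\qquad S_t=\sum_{k=t}^{T-1}\bar s_k,\qquad
B_\delta=\frac14\Bigg(\frac{\log d}{S_1}+\sum_{t<T:\;S_t\ge\delta S_1}\frac{\log(1+\bar s_t^2)}{S_t}\Bigg).
$$

Clipping appears only in this formula. The iteration still uses $s_t$.

**Theorem 2.5 (Lower bound for every schedule).** *For each $\delta\in(0,1/10]$ there is $d_0(\delta)$ such that, for all $d\ge d_0(\delta)$, $n,T\ge2$, $K>0$, $\sigma\in(0,1]$ and all positive schedules $s$,*

$$
\mathcal E(s)\ge(1-5\delta)\min\{B_\delta,\,K,\,\sigma/4\}.
$$

*Proof sketch.* We split the horizon into boundedly many epochs and send the noise of successive epochs into rows with nondecreasing eigenvalues. An epoch starting at time $t$ dilutes the earlier rows by about $\exp(-\sum s_k^2)$, with the sum taken over the epoch. An eigenvalue increment $\Delta$ lets those rows regrow by about $\exp(4\Delta S_t)$. Increments just below $\sum s_k^2/(4S_t)$ therefore leave almost all the final energy at the top eigenvalue. See App. C. ∎

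All asymptotic statements take $d\to\infty$ and $T/\log d\to\infty$, with $K$ fixed and $n\ge2$ arbitrary.

A *shape* is a continuous nonincreasing function $\varphi$ on $[0,1]$ with $\varphi(0)=1$ and $\varphi(\tau)\asymp(1-\tau)^\gamma$ for some $\gamma>0$. Write $\varphi_t=\varphi((t-1)/T)$. The linear, cosine and WSD shapes are

$$
1-\tau,\qquad \cos^2(\pi\tau/2),\qquad \min\{1,5(1-\tau)\}.
$$

**Corollary 2.6 (Exact law).** *Let $s_t=a\varphi_t$ for a shape $\varphi$, where $a\to0$ and $aT/\log d\to\infty$. Then*

$$
\mathcal E(s)\sim\frac14\left(\frac{\log d}{M}+M\,C_T(\omega)\right).
$$

> **Takeaway.** In this nonconvex model, $C_T$ gives the worst-case error itself. A random start contributes $\log d$ in place of $D^2$.

## 3 The Minimax-Optimal Rotational Schedule

Theorem 2.5 places no restriction on the schedule, so it lets us optimize the error rather than a bound on it. Write

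$$
b:=\sqrt{\log d/T}.
$$

**Theorem 3.1 (Optimal error and uniqueness).** *Over all positive schedules, $\inf_s\mathcal E(s)\sim b$. This value is attained asymptotically by*

$$
s_t^{\rm lin}=b\left(1-\frac{t-1}{T}\right).
$$

*Conversely, if $\mathcal E(s)\le(1+o(1))b$, then uniformly in $\tau\in[0,1]$,*

$$
\frac1{bT}\sum_{t>\tau T}\min\{s_t,\sqrt b\}\longrightarrow\frac{(1-\tau)^2}{2}.
$$

*Proof sketch.* Theorem 2.5 forces every schedule with error $O(b)$ to have a subsequential limiting profile. The limiting problem is solved by Cauchy–Schwarz, whose equality case is linear decay. See App. D. ∎

**Remark.** A uniformly random checkpoint of the constant schedule $s_t=b$ has expected error at most $(1/2+o(1))b$ (App. B.3). Using the last iterate thus costs at least a factor of two under every schedule. There is no such gap in Euclidean Lipschitz convex optimization (Zamani and Glineur, 2025).

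> **Takeaway.** The optimal rotation decays linearly from a peak angle of $\sqrt{\log d/T}$.

## 4 Learning-Rate Schedules under Three Norm Controls

We now take $\|\tilde g_t\|=1$. This is the idealization by which Graldi et al. identify Hyperball with (2.1). It models an optimizer whose update size does not depend on the parameter norm.

Hyperball has $s_t=\eta_t$. With decoupled weight decay $\lambda\ge0$, the update is $x_{t+1}=(1-\lambda\eta_t)x_t-\eta_t\tilde g_t$, where $\lambda\eta_t<1$. Its direction follows (2.1), and tangency gives the exact relations

$$
s_t=\frac{\eta_t}{(1-\lambda\eta_t)R_t},\qquad R_{t+1}^2=(1-\lambda\eta_t)^2R_t^2+\eta_t^2,\qquad R_t=\|x_t\|.
\tag{4.1}
$$

The initial norm $R_1>0$ is fixed. *Free norm growth* is the case $\lambda=0$.

### 4.1 Ranking the Standard Schedules

For a nonzero integrable $\psi\ge0$ on $[0,1]$ and a shape $\varphi$, define

$$
H(\tau)=\int_\tau^1\psi,\qquad I(\psi)=\int_{\{H>0\}}\frac{\psi^2}{H},\qquad C(\psi)=\frac{I(\psi)}{H(0)},\qquad
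m(\varphi)=\int_0^1\frac{\varphi(\tau)\,d\tau}{\big(\int_0^\tau\varphi^2\big)^{1/2}}.
$$

**Theorem 4.1 (Tuned error of a learning-rate shape).** *Let $\eta_t=a\varphi_t$ for a shape $\varphi$.*

1. *Under Hyperball, $\inf_a\mathcal E\sim\frac12\sqrt{C(\varphi)}\;b$.*
2. *Under weight decay, if $\sqrt\varphi$ is concave, then $\inf_{a,\lambda}\mathcal E\sim\frac12\sqrt{C(\sqrt\varphi)}\;b$.*
3. *Under free norm growth, if $T/\log^2d\to\infty$, then $\inf_a\mathcal E\sim\dfrac{\log d}{4m(\varphi)\sqrt T}$.*

*Proof sketch.* Under tuned weight decay the norm tracks its equilibrium, so the rotation has shape $\sqrt\varphi$. A norm transient can only delay that profile, which increases its cost. Under free norm growth, no amplitude produces more than about $m(\varphi)\sqrt T$ of total rotation, so the initialization term dominates. See App. E. ∎

**Corollary 4.2 (Each standard schedule wins once).** *The leading constants of the tuned errors are as follows. The best entry of each row is in bold.*

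| Norm control | Unit | Linear | Cosine | WSD |
|---|---|---|---|---|
| Hyperball | $\sqrt{\log d/T}$ | **1** | 1.030 | 1.080 |
| Weight decay | $\sqrt{\log d/T}$ | 1.061 | **1.005** | 1.151 |
| Free norm growth | $\log d/\sqrt T$ | 0.167 | 0.172 | **0.132** |

*Under Hyperball, the constant schedule has $\inf_a\mathcal E/b\to\infty$. Under weight decay, the shape $(1-\tau)^2$ attains the minimax error.*

The decimals are rounded values of the integrals; App. E.4 verifies the winners without numerical integration. The first and third rows give the WSD–cosine reversal measured by Graldi et al. Their prediction optimizes the rotational amplitude freely. Here the reversal arises because norm growth limits that amplitude. The second row is a prediction that their experiments do not test.

### 4.2 Optimal Learning Rates Must Rise

**Theorem 4.3 (Free norm growth).** *Let $\lambda=0$ and $T/\log^2d\to\infty$.*

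1. *Every nonincreasing learning-rate sequence has $\mathcal E\ge(1-o(1))\log d/(8\sqrt T)$.*
2. *The rates $\eta_t=R_1s_t^{\rm lin}\prod_{k<t}\big(1+(s_k^{\rm lin})^2\big)^{1/2}$ have $\mathcal E\sim b$.*
3. *Every learning-rate sequence with $\mathcal E\sim b$ satisfies $\max_{t<t'}\eta_{t'}/\eta_t\ge d^{1/6-o(1)}$.*

Part 2 inverts the norm dynamics, as Graldi et al. do in constructing their schedules. Parts 1 and 3 show that the resulting increase in the learning rate cannot be avoided. The proof is in App. E.5.

> **Takeaway.** Hyperball favors linear decay, weight decay favors cosine, and free norm growth favors WSD. In the last case, a rising learning rate beats all three by an unbounded factor.

## 5 Conclusion

We found a nonconvex model on the whole sphere whose worst-case last-iterate error is given exactly by the convex scheduling functional. In this model, the optimality of linear rotation, the WSD–cosine reversal and the benefit of rising learning rates all follow from matching upper and lower bounds.

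The results have limits. Our loss class neither contains nor is contained in the geodesically convex class, and we do not model momentum. The hard instance depends on the schedule. The sharp constants are limits in $\log d$, and the proved threshold $d_0(\delta)$ is very large, although the orders of magnitude hold for all $d\ge5$ (App. C.2).

## Appendix A. Related Work

**Finite-horizon scheduling.** The functional $C_T$ comes from the convex analyses of Defazio et al. (2023) and Schaipp et al. (2025). Graldi et al. (2026) carry it to the sphere and minimize it. Its values on the standard shapes, which enter our Hyperball row, are known; see also Bu et al. (2026). Exact worst-case schedule theory exists for convex problems (Zamani and Glineur, 2025; Grimmer and Shen, 2026; Condat and Richtárik, 2026). Li et al. (2026) and Bordelon and Mori (2026) derive optimal schedules, some resembling WSD, for power-law linear regression. These exact results do not treat nonconvex losses or norm dynamics.

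**The sphere and the simplex.** The link between squared parametrizations and entropic mirror descent is established (Amid and Warmuth, 2020), as is solving simplex problems on the sphere (Li et al., 2021). Closest to our upper bound is Garber (2023), who analyzes Oja's algorithm through multiplicative weights and obtains regret and best-iterate guarantees. Near-optimal gap-free rates for streaming PCA are known under a different noise model (Allen-Zhu and Li, 2017; Gu et al., 2026). Our use of a Moreau envelope as a potential follows Davis and Drusvyatskiy (2019). What we add is the exact dependence on the schedule and the matching lower bound.

**Norm dynamics.** The equilibrium rotation $\sqrt{2\lambda\eta_t}$ is standard (Kosson et al., 2024). Li and Arora (2020) show that increasing learning rates can replace weight decay. Naganuma et al. (2026) observe that weight decay changes the best schedule shape. We turn these dynamics into two-sided error estimates after tuning.

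## Appendix B. Proof of the Upper Bound

Shift $f$ so that its minimum on the simplex is $f(p^\star)=0$, and write $p_t=p(\hat x_t)$. At a unit vector with profile $p$, block $i$ of the spherical gradient is

$$
2w_i\hat x^i,\qquad w_i=\partial_if(p)-\langle\nabla f(p),p\rangle,\qquad |w_i|\le2K.
\tag{B.1}
$$

### B.1 One-Step Progress

**Lemma B.1.** *Let $32Ks_t<1$, and let $q$ be a probability vector determined before draw $t$. Then*

$$
\mathbb E_t\,\mathrm{KL}(q\|p_{t+1})\le \mathrm{KL}(q\|p_t)-4s_t(1-32Ks_t)\big(f(p_t)-f(q)\big)+s_t^2\big(160Kf(q)+\mathbb E_t\|\tilde g_t\|^2\big).
$$

*Proof.* Write $p=p_t$ and $s=s_t$.

*Step 1: logarithmic drift.* Block $i$ of the numerator in (2.1) is $(1-2sw_i)\hat x_t^i-s\xi_t^i$, and $|2sw_i|<1/8$. Apply (2.2) with $c=-s/(1-2sw_i)$. Use $\log(1-y)\ge-y-y^2$ for $|y|\le1/2$, and $\log(1+y)\le y$ for the denominator. This gives

$$
\mathbb E_t\log p_{t+1,i}\ge\log p_i-4sw_i-8s^2w_i^2-s^2\,\mathbb E_t\|\tilde g_t\|^2.
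\tag{B.2}
$$

By convexity, $\sum_iq_iw_i=\langle\nabla f(p),q-p\rangle\le f(q)-f(p)$.

*Step 2: the second-order term.* Put $z_i=\partial_if(p^\star)-\langle\nabla f(p^\star),p^\star\rangle$ and $e=\nabla f(p)-\nabla f(p^\star)$. Optimality of $p^\star$ gives $0\le z_i\le2K$, and convexity gives $\langle z,q\rangle\le f(q)$. The standard inequality for smooth convex functions (Nesterov, 2018, Thm. 2.1.5) gives

$$
\|e\|_\infty^2\le2K\big(f(p)-f(p^\star)-\langle\nabla f(p^\star),p-p^\star\rangle\big)=2K\big(f(p)-\langle z,p\rangle\big).
$$

Since $w_i=(z_i-\langle z,p\rangle)+(e_i-\langle e,p\rangle)$, we have

$$
w_i^2\le4K\big(z_i+\langle z,p\rangle\big)+16K\big(f(p)-\langle z,p\rangle\big).
$$

Hence $\sum_iq_iw_i^2\le4Kf(q)+16Kf(p)$. Averaging (B.2) against $q$ proves the lemma. ∎

### B.2 Proof of Theorem 2.4

*Step 1: the potential.* Let $h_t=4\alpha\sum_{k\ge t}s_k$ and

$$
\Phi_t=\min_q\big\{f(q)+\mathrm{KL}(q\|p_t)/h_t\big\},
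$$

where $q$ ranges over the simplex. Call the unique minimizer $q_t$. Comparison with $q=p_t$ shows that

$$
f(p_t)-f(q_t)\ge\mathrm{KL}(q_t\|p_t)/h_t\ge0.
$$

Also $f(q_t)\le\Phi_t$.

*Step 2: steps before the last.* For $t<T$, Lemma B.1 and $h_{t+1}=h_t-4\alpha s_t$ give

$$
\mathbb E_t\,\mathrm{KL}(q_t\|p_{t+1})\le\frac{h_{t+1}}{h_t}\mathrm{KL}(q_t\|p_t)+s_t^2\big(160K\Phi_t+\mathbb E_t\|\tilde g_t\|^2\big).
$$

Using $q_t$ as a candidate in $\Phi_{t+1}$, we obtain

$$
\mathbb E\Phi_{t+1}\le(1+160K\beta_t)\,\mathbb E\Phi_t+\beta_t,\qquad\beta_t=s_t^2/h_{t+1}.
$$

*Step 3: the last iterate.* At $t=T$, the left side of Lemma B.1 is nonnegative. Dividing by $h_T=4\alpha s_T$ gives

$$
\mathbb Ef(p_T)\le(1+160K\beta_T)\,\mathbb E\Phi_T+\beta_T,\qquad\beta_T=s_T/(4\alpha).
$$

Since $\sum_t\beta_t=V/(4\alpha)$, iteration yields $\mathbb Ef(p_T)\le e^{40KV/\alpha}\big(\mathbb E\Phi_1+V/(4\alpha)\big)$.

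*Step 4: the random start.* Each $p_{1,i}$ has law $\mathrm{Beta}(n/2,\,n(d-1)/2)$. Thus $\mathbb E[-\log p_{1,i}]$ is the difference of the digamma values at $nd/2$ and $n/2$. The digamma value at $y$ lies between $\log y-1/y$ and $\log y$, so this difference is at most $1+\log d$. Taking $q=p^\star$ gives $\mathbb E\Phi_1\le(1+\log d)/(4\alpha M)$. ∎

### B.3 The Noise Condition and Two Consequences

*Proof of Lemma 2.3.* Type (a) follows from Pythagoras.

For type (b), let $u$ be the rotation-invariant vector. Then $\|\hat x^i+c\xi^i\|\ge\|\hat x^i+c\rho u\|$. The claim follows because $\log\|\cdot\|$ is subharmonic on $\mathbb R^n$ for $n\ge2$. Isotropic tangent noise has this form with $\rho=\sqrt{1-p_i}$.

For type (c), let $F_\epsilon(y)=\frac12\log(\|y\|^2+\epsilon)$. Then

$$
\operatorname{tr}\big(\Sigma\nabla^2F_\epsilon(y)\big)=\frac{\operatorname{tr}\Sigma}{\|y\|^2+\epsilon}-\frac{2y^\top\Sigma y}{(\|y\|^2+\epsilon)^2}\ge0.
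$$

By Gaussian integration by parts, $\mathbb E_tF_\epsilon(\hat x^i+c\xi^i)$ is nondecreasing in $|c|$. Let $\epsilon\downarrow0$. ∎

**The condition cannot be dropped.** Give block 1 eigenvalue $0$ and all other blocks eigenvalue $\ell=\min\{K,1\}$. Write $\hat x_1=\sqrt p\,e+\sqrt{1-p}\,e'$, with unit vectors $e$ in block 1 and $e'$ orthogonal to that block. The gradient is $-2\ell\sqrt{p(1-p)}\,v$, where $v=\sqrt{1-p}\,e-\sqrt p\,e'$.

The response $s_1^{-1}\sqrt{p/(1-p)}\,v$ empties block 1. Return it with probability $1-\epsilon$, and otherwise return the multiple of $v$ that restores the mean. Use this rule whenever its conditional second moment is at most one, and exact gradients in all other cases and at all later steps. For $s_1\le1$ and $p\le1/2$, that moment is $O(p/(\epsilon s_1^2))$. Since $\mathbb Ep=1/d$, the final error is $\ell$ with probability at least $1-\epsilon-o(1)$ whenever $ds_1^2\to\infty$.

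**Minibatch noise.** If $\tilde g_t$ is the gradient of a sampled loss in $\mathcal L_K$, then $\xi^i=r\hat x^i$ with $\mathbb E_tr=0$ and $|r|\le8K$. Condition (2.2) may fail. However, $\mathbb E_t\log(1+cr)\ge-c^2\mathbb E_tr^2$ for the value of $c$ used in (B.2), which costs only $O(K^2s_t^2)$. Theorem 2.4 thus holds for this noise with the final $V$ multiplied by $1+O(K^2)$.

**Random checkpoints.** Summing Lemma B.1 with $q=p^\star$ gives $4\alpha\sum_ts_t\,\mathbb Ef(p_t)\le1+\log d+\sum_ts_t^2$. Taking $s_t=b$ proves the remark in Sec. 3.

## Appendix C. Proof of the Lower Bound

### C.1 Proof of Theorem 2.5

Set

$$
N_\delta=\delta^{-1}\log(1/\delta),\qquad \Gamma=\log\big((N_\delta+1)/\delta\big),\qquad \mu=e^\Gamma/d.
$$

Choose $d_0(\delta)$ so that $d\ge d_0(\delta)$ implies

$$
d\ge N_\delta+2,\qquad\mu\le\delta^2,\qquad N_\delta\mu\le\delta,\qquad(2+N_\delta/\delta)\Gamma\le\delta\log d.
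\tag{C.1}
$$

Write $c_t=\log(1+\bar s_t^2)$ and $L_t=L(\hat x_t)$.

*Step 1: epochs.* Group the times with $S_t\ge\delta S_1$ according to the interval $((1-\delta)^{k+1},(1-\delta)^k]$ that contains $S_t/S_1$. Let $1=t_0<\dots<t_N$ be the first times of the nonempty groups, so $N\le N_\delta$. Put $t_{N+1}=T$. Epoch $j$ is $[t_j,t_{j+1})$, and $Q_j$ is the sum of $c_t$ over it. By construction,

$$
S_{t_j}\ge\delta S_1,\qquad\sum_{j=0}^N\frac{Q_j}{S_{t_j}}\ge(1-\delta)\sum_{t<T:\;S_t\ge\delta S_1}\frac{c_t}{S_t}.
\tag{C.2}
$$

*Step 2: eigenvalues.* Define

$$
\Delta_0^\circ=\frac{\log d-2\Gamma+Q_0}{4(1+\delta)S_1},\qquad
\Delta_j^\circ=\frac{(Q_j-\Gamma)_+}{4(1+\delta)S_{t_j}}\quad(1\le j\le N).
$$

By (C.1) and (C.2),

$$
\sum_j\Delta_j^\circ\ge\frac{1-\delta}{1+\delta}B_\delta\ge(1-\delta)^2B_\delta.
$$

Scale these numbers by a common factor at most one, so that their sum becomes $\bar\ell=\min\{\sum_j\Delta_j^\circ,K,\sigma/4\}$. Then replace by zero each number with $j\ge1$ that is smaller than $\mu\bar\ell$. Call the results $\Delta_j$, and put $\ell_j=\Delta_0+\dots+\Delta_j$. We have

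$$
0\le\Delta_j\le\Delta_j^\circ,\qquad(1-\delta)\bar\ell\le\ell_N\le\bar\ell.
\tag{C.3}
$$

Take the Rayleigh quotient with one *target* block of eigenvalue $0$ and one *rung* block of eigenvalue $\ell_j$ for each $0\le j\le N$. All remaining blocks have eigenvalue $\ell_0$. This loss lies in $\mathcal L_K$ and has minimum zero.

*Step 3: the oracle.* In epoch $j$, choose a unit vector $e$ in rung $j$ orthogonal to the current iterate. This is possible because $n\ge2$. Return

$$
\tilde g_t=\nabla_{\mathbb S}L(\hat x_t)\pm\sqrt{1-\|\nabla_{\mathbb S}L(\hat x_t)\|^2}\;e
$$

with a fresh fair sign. At time $T$, use rung $N$. By (B.1), the gradient is orthogonal to $e$ and has norm at most $2\bar\ell<1$. So the oracle is tangent, unbiased, of unit norm and of type (a).

If a block of eigenvalue $\ell$ receives no noise at time $t$, its energy is multiplied by $F(s_t,L_t-\ell)$, where

$$
F(s,y)=\frac{(1+2sy)^2}{1+s^2}.
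$$

We claim that

$$
F(s_t,y)\le F(\bar s_t,y_+)\le\exp(4\bar s_ty_+-c_t)\qquad(|y|\le\sigma/4).
\tag{C.4}
$$

If $1+2s_ty\ge0$, then $F(s_t,y)\le F(s_t,y_+)$, and $F(\cdot,y_+)$ decreases on $[2y_+,\infty)\supset[\sigma,\infty)$. Otherwise $F(s_t,y)\le4y^2\le1/4\le F(\bar s_t,y_+)$. This proves the first inequality. The second follows from $1+z\le e^z$.

*Step 4: higher rungs stay small.* By Markov's inequality, with probability at least $1-\delta$ the target and rungs $1,\dots,N$ have total initial energy at most $\mu$. We work on this event.

At every time $t$ in epoch $k$, the blocks with eigenvalue above $\ell_k$ have total energy at most $\mu$. This holds at $t=1$. If it holds at time $t$, then

$$
L_t\le\ell_k+\mu(\ell_N-\ell_k).
\tag{C.5}
$$

Each of those blocks has eigenvalue at least $\ell_k+\mu\bar\ell\ge L_t$ and receives no noise. By (C.4) its energy does not increase. The set of such blocks can only shrink when the epoch changes, so the claim follows by induction.

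*Step 5: lower rungs do not recover.* Fix $j$ with $\ell_j<\ell_N$. When $j=0$, count the remaining blocks as part of rung $0$. From time $t_{j+1}$ on, rung $j$ receives no noise, and (C.5) gives

$$
(L_t-\ell_j)_+\le\sum_{i>j}\Delta_i\big(\mathbf 1\{t\ge t_i\}+\mu\big).
$$

Multiply by $\bar s_t$, sum over $t_{j+1}\le t<T$, and use $\mu S_1\le\delta S_{t_i}$. By (C.4), the logarithm of the final energy of rung $j$ is at most

$$
\sum_{i>j}\big(4(1+\delta)\Delta_iS_{t_i}-Q_i\big).
\tag{C.6}
$$

Every term is nonpositive, and a term with $\Delta_i>0$ is at most $-\Gamma$. Such a term exists because $\ell_j<\ell_N$. Hence this energy is at most $e^{-\Gamma}$.

The target never receives noise, so the same calculation applies from time 1. The logarithm of its final energy is at most $\log\mu$ plus the sum (C.6) taken over all $i\ge0$. This is at most $(\Gamma-\log d)+(\log d-2\Gamma)=-\Gamma$.

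*Step 6: conclusion.* At time $T$, the blocks with eigenvalue below $\ell_N$ have total energy at most $(N+1)e^{-\Gamma}\le\delta$. Together with (C.3), this gives

$$
L_T\ge(1-\delta)\ell_N\ge(1-\delta)^4\min\{B_\delta,K,\sigma/4\}
$$

with probability at least $1-\delta$. Since $(1-\delta)^5\ge1-5\delta$, the theorem follows. ∎

### C.2 A Bound for Small Dimensions

Let $d\ge5$ and $\sigma=1$. Use a single epoch, and give every block except the target the eigenvalue

$$
\ell=\min\Big\{\frac{\log(d/4)+\sum_{t<T}c_t}{4S_1},\,K,\,\frac14\Big\}.
$$

With probability at least $1/2$, the target starts with energy at most $2/d$. By (C.4) it then ends with energy at most $1/2$. Hence $\mathcal E(s)\ge\ell/4$. Since $\sum_{t<T}c_t\ge(\log2)S_1^2/T$, every schedule satisfies

$$
\mathcal E(s)\ge\min\Big\{\tfrac1{10}\sqrt{\log(d/4)/T},\;K/4,\;1/16\Big\}.
$$

If $S_1\le1+2\sqrt T$, as in Theorem 4.3(1), the first entry can be replaced by $\log(d/4)/(48\sqrt T)$.

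## Appendix D. Proofs for Schedule Optimization

### D.1 Proof of Corollary 2.6

For a shape with exponent $\gamma$ and $t<T$,

$$
\frac{\varphi_t^2}{\sum_{k>t}\varphi_k}=O\Big(\frac1T\Big(\frac{T-t}T\Big)^{\gamma-1}\Big).
\tag{D.1}
$$

The last $\epsilon T$ of these terms sum to $O(\epsilon^\gamma)$. The others form a Riemann sum, and $\varphi_T\to0$. Thus $M\sim aT\int\varphi$ and $V\sim aI(\varphi)$. Theorem 2.4 gives the upper bound, since $\alpha\to1$ and $V\to0$.

For the lower bound take $\sigma=1$. Then $S_1\sim M$, and the sum in $B_\delta$ is asymptotic to $a\int_{\{H\ge\delta H(0)\}}\varphi^2/H$. Also $B_\delta\to0$. Apply Theorem 2.5 and let $\delta\downarrow0$. ∎

### D.2 Limits of Good Schedules

Take $\sigma=\sqrt b$. Let $\psi_T$ equal $\bar s_t/b$ on $[(t-1)/T,t/T)$ for $t<T$, and zero on the last interval. Define

$$
\mathcal J(\psi)=\frac14\Big(\frac1{H(0)}+I(\psi)\Big),\qquad\text{so that}\qquad\min_{c>0}\mathcal J(c\psi)=\tfrac12\sqrt{C(\psi)}.
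\tag{D.2}
$$

**Lemma D.1.** *Suppose $\mathcal E(s)/b\to E<\infty$. Then the functions $\psi_T$ are uniformly integrable, and every weak $L^1$ limit point $\psi$ is nonzero and satisfies $\mathcal J(\psi)\le E$.*

Limit points exist by the Dunford–Pettis theorem. If $\psi_T$ converges almost everywhere in $[0,\infty]$, the Fatou and Vitali theorems show that this limit is integrable and equals the weak limit.

*Proof.* Let $H_T$ equal $S_t/(bT)$ on $[(t-1)/T,t/T)$. Let $U_\delta$ be the initial interval on which $H_T\ge\delta H_T(0)$. Since $\min\{K,\sigma/4\}/b\to\infty$, Theorem 2.5 eventually gives

$$
\frac1{H_T(0)}+(1-\sigma^2)\int_{U_\delta}\frac{\psi_T^2}{H_T}\le\frac{4\,\mathcal E(s)}{(1-5\delta)b}.
\tag{D.3}
$$

Hence $H_T(0)$ is bounded away from zero, and $\int_{U_\delta}\psi_T^2=O(H_T(0))$.

The integral of $\psi_T$ outside $U_\delta$ is at most $\delta H_T(0)$. By Cauchy–Schwarz, $(1-\delta)^2H_T(0)^2=O(H_T(0))$, so $H_T(0)$ is bounded. For each $\delta$, then, $\psi_T$ is eventually the sum of a function bounded in $L^2$ and one of $L^1$ norm $O(\delta)$. This proves uniform integrability.

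Along a weakly convergent subsequence, $H_T\to H$ uniformly, and $H(0)>0$. Fix $\tau$ with $H(\tau)>0$, and take $\delta<H(\tau)/H(0)$. Eventually $[0,\tau]\subset U_\delta$, and $\psi_T/\sqrt{H_T}$ converges weakly to $\psi/\sqrt H$ in $L^2[0,\tau]$. Lower semicontinuity in (D.3) gives

$$
\frac1{H(0)}+\int_0^\tau\frac{\psi^2}H\le\frac{4E}{1-5\delta}.
$$

Let $\delta\downarrow0$, and then let $[0,\tau]$ exhaust $\{H>0\}$. ∎

### D.3 Proof of Theorem 3.1

For $\psi=1-\tau$ we have $H(0)=1/2$ and $I(\psi)=2$. Corollary 2.6 therefore gives $\mathcal E(s^{\rm lin})\sim b$.

For any $\psi$, Cauchy–Schwarz gives

$$
I(\psi)\ge\Big(\int_{\{H>0\}}\frac\psi{\sqrt H}\Big)^2=4H(0),\qquad\text{hence}\qquad\mathcal J(\psi)\ge\frac1{4H(0)}+H(0)\ge1.
$$

Equality requires that $H(0)=1/2$ and that $\sqrt H$ be affine on $[0,1]$. This forces $\psi=1-\tau$.

By Lemma D.1, no sequence of schedules has $\liminf\mathcal E/b<1$. If $\mathcal E/b\to1$, every limit point is $1-\tau$. So $\psi_T$ converges weakly to $1-\tau$, and its tail integrals converge uniformly. The omitted last step contributes at most $1/(bT)\to0$. ∎

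## Appendix E. Proofs for Learning-Rate Schedules

Put $\nu=\lambda a\in[0,1)$, $\rho_t=1-\nu\varphi_t$ and $r_t=R_t^2/a^2$. Then (4.1) becomes

$$
r_{t+1}=\rho_t^2r_t+\varphi_t^2,\qquad s_t^2=\frac{\varphi_t^2}{\rho_t^2r_t}.
\tag{E.1}
$$

Tuning $(a,\lambda)$ is the same as choosing $r_1>0$ and $\nu$.

### E.1 Hyperball

Corollary 2.6 and (D.2) give the upper bound.

For the lower bound, take amplitudes along which $\mathcal E/b$ has a finite limit. Pass to a subsequence with $a/b\to c\in[0,\infty]$. Then $\psi_T\to c\varphi$ almost everywhere. Lemma D.1 forces $0<c<\infty$ and bounds the limit below by $\mathcal J(c\varphi)\ge\frac12\sqrt{C(\varphi)}$.

For the constant schedule $I=\infty$, so the same argument excludes any finite limit. ∎

### E.2 Weight Decay

*Step 1: equilibrium.* For $\nu>0$, set $u_t=2\nu r_t$. Then

$$
u_{t+1}=\rho_t^2u_t+(1-\rho_t^2)u_t^\star,\qquad u_t^\star=\frac{\varphi_t}{1-\nu\varphi_t/2}\le2.
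\tag{E.2}
$$

If $\nu T\to\infty$, the product of $\rho_t^2$ over any fixed nondegenerate interval of $t/T$ inside $[0,1)$ tends to zero. Suppose also that $\nu\to0$ and $u_1$ is bounded. Then $u_t$ is a weighted average that concentrates on recent values of $u^\star$. Hence $u_t\to\varphi(\tau)$ as $t/T\to\tau$, uniformly on compact subsets of $(0,1)$.

*Step 2: upper bound.* Fix $\kappa>0$, and take $\nu=\kappa b^2/2$ and $u_1=u_1^\star$. Then $\nu\to0$ and $\nu T\to\infty$. Since $u_t^\star$ is nonincreasing, induction in (E.2) shows that $u_t$ is nonincreasing and $u_t\ge u_t^\star\ge\varphi_t$. Therefore

$$
\frac{s_t}b=\frac{\sqrt\kappa\,\varphi_t}{\rho_t\sqrt{u_t}}\le\frac{\sqrt{\kappa\varphi_t}}{1-\nu},\qquad\frac{s_t}b\to\sqrt{\kappa\varphi(\tau)}.
$$

For $k>t$ we have $s_k\ge b\sqrt\kappa\,\varphi_k/\sqrt{u_t}$. It follows that

$$
\frac{s_t^2}{\sum_{k>t}s_k}=O\Big(\frac{b\,\varphi_t^{3/2}}{\sum_{k>t}\varphi_k}\Big).
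$$

As in (D.1), the last $\epsilon T$ terms sum to $O(b\epsilon^{\gamma/2})$, and the first $\epsilon T$ sum to $O(b\epsilon)$. Theorem 2.4 now gives $\mathcal E\le(1+o(1))\,b\,\mathcal J(\sqrt{\kappa\varphi})$. Minimize over $\kappa$ using (D.2).

*Step 3: all possible limiting profiles.* Take any parameters along which $\mathcal E/b$ has a finite limit. Write $r_t=r_t^\circ+r_1\Pi_t$, where $r^\circ$ solves (E.1) from zero and $\Pi_t=\prod_{k<t}\rho_k^2$.

Suppose $\nu T$ were bounded along a subsequence. Then $r_t^\circ\ge(t-1)\varphi_t^2(1-\nu)^{2T}$ gives $s_t=O((t-1)^{-1/2})$. Thus $\psi_T\to0$ almost everywhere, contradicting Lemma D.1. So $\nu T\to\infty$.

Let $t^\ast$ be the first $t\le T$ with $b^2r_1\Pi_{t+1}\le1$, or $T$ if there is none. Pass to a subsequence on which $t^\ast/T\to\tau_0$ and $2\nu/b^2\to\kappa\in[0,\infty]$. We have

$$
\frac{b^2}{s_t^2}=\frac{b^2\rho_t^2r_t^\circ}{\varphi_t^2}+\frac{b^2r_1\Pi_{t+1}}{\varphi_t^2}.
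$$

By Step 1, the second term tends to infinity for $\tau<\tau_0$ and to zero for $\tau_0<\tau<1$. If $\kappa<\infty$, then $\nu\to0$, and Step 1 shows that the first term tends to $1/(\kappa\varphi(\tau))$. If $\kappa=\infty$, the first term tends to zero because $r_t^\circ\le1/\nu$.

So $\psi_T$ converges almost everywhere to zero before $\tau_0$ and to $\sqrt{\kappa\varphi}$ after it. Lemma D.1 forces $0<\kappa<\infty$ and $\tau_0<1$. It also gives

$$
\lim\mathcal E/b\ge\tfrac12\sqrt{C\big(\sqrt\varphi\,\mathbf 1_{(\tau_0,1]}\big)}.
$$

*Step 4: delay does not help.* Put $\chi=\sqrt\varphi$, $H(\tau)=\int_\tau^1\chi$ and $I_\tau=\int_\tau^1\chi^2/H$. The cost under the square root is $I_{\tau_0}/H(\tau_0)$, and

$$
\frac{d}{d\tau}\frac{I_\tau}{H(\tau)}=\frac{\chi(\tau)\big(I_\tau-\chi(\tau)\big)}{H(\tau)^2}.
$$

Cauchy–Schwarz and the concavity of $\chi$ give $I_\tau\ge4H(\tau)/(1-\tau)\ge2\chi(\tau)$. The cost is therefore smallest at $\tau_0=0$. ∎

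### E.3 Free Norm Growth

Here $s_t=\varphi_t\big(r_1+\sum_{k<t}\varphi_k^2\big)^{-1/2}$. With $\sigma=1$, uniformly in $r_1$,

$$
S_1\le1+\sum_{t\ge2}\varphi_t\Big(\sum_{k<t}\varphi_k^2\Big)^{-1/2}=(m(\varphi)+o(1))\sqrt T.
$$

The Riemann sum converges because its terms are at most $(t-1)^{-1/2}$. Since $\log d/\sqrt T\to0$, the first term of $B_\delta$ gives the lower bound.

For the upper bound, take $r_1=\epsilon T$. Then $s_t\asymp\varphi_t/\sqrt T$, so $V=O(T^{-1/2})=o(\log d/\sqrt T)$. Moreover,

$$
\frac M{\sqrt T}\to\int_0^1\varphi(\tau)\Big(\epsilon+\int_0^\tau\varphi^2\Big)^{-1/2}d\tau.
$$

Apply Theorem 2.4 and let $\epsilon\downarrow0$. This completes the proof of Theorem 4.1. ∎

### E.4 Proof of Corollary 4.2

**Hyperball.** Linear has $C=4$, and WSD has $C=\frac{10}9(2+\log9)>4.66$. Cosine has

$$
C=\int_0^\pi\frac{(1-\cos\theta)^2}{\theta-\sin\theta}\,d\theta,
$$

which exceeds $4$ by the equality case in App. D.3. Substitute $\theta=2y$ and $z=\cos y$, and use Cusa's inequality $y\ge3\sin y/(2+\cos y)$ on $[0,\pi/2]$. This gives

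$$
C\le4\int_0^1\frac{(1+z)(2+z)}{3+z}\,dz=2+8\log\frac43<4.31.
$$

**Weight decay.** All three shapes have concave square roots. Direct integration gives the following values of $C(\sqrt\varphi)$ for linear, cosine and WSD:

$$
\frac92,\qquad\frac\pi2\Big(1+\frac\pi2\Big)<4.04,\qquad\frac{15}{14}(3+\log7)>5.29.
$$

For $\varphi=(1-\tau)^2$ the value is $4$.

**Free norm growth.** The plateau of WSD alone contributes $2\sqrt{0.8}>1.78$ to $m$. For any shape,

$$
m(\varphi)\le\sqrt2+\Big(\int_{1/2}^1\varphi\Big)\Big(\int_0^{1/2}\varphi^2\Big)^{-1/2}.
$$

The two integrals are $1/8$ and $7/24$ for linear. They are $\frac14-\frac1{2\pi}$ and $\frac3{16}+\frac1{2\pi}$ for cosine. In both cases $m<1.65$. ∎

### E.5 Proof of Theorem 4.3

For nonincreasing rates, (4.1) gives $s_t\le(t-1)^{-1/2}$ for $t\ge2$. With $\sigma=1$ we get $S_1\le1+2\sqrt T$, and Theorem 2.5 proves part 1.

For $\lambda=0$, (4.1) also gives $R_{t+1}^2=R_t^2(1+s_t^2)$. The rates in part 2 therefore induce exactly $s^{\rm lin}$, and Theorem 3.1 applies.

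For part 3, take $\sigma=\sqrt b$. App. D.3 shows that $\psi_T$ converges weakly to $1-\tau$. Fix $\epsilon\in(0,1/2)$. Averaging over $[0,\epsilon]$ and over $[1-\epsilon,1]$ shows that eventually there are

- an index $t\le\epsilon T$ with $s_t=\bar s_t\le2b$, and
- an index $t'\ge(1-\epsilon)T+1$ with $s_{t'}\ge\epsilon b/4$.

By weak lower semicontinuity,

$$
\log\frac{R_{t'}}{R_t}\ge\frac12\sum_{t\le k<t'}\log(1+\bar s_k^2)\ge\Big(\frac12\int_\epsilon^{1-\epsilon}(1-\tau)^2\,d\tau-o(1)\Big)\log d.
$$

Finally, $\eta_{t'}/\eta_t\ge(\epsilon/8)R_{t'}/R_t$. Letting $\epsilon\downarrow0$ gives the exponent $1/6$. ∎
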